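# Consistent selection in approximating regression models without a lower bound on the coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bunea (2008) proved that the Lasso identifies the sparsest approximation of a regression function $f$ in a small $L_2$ ball, provided that the smallest retained coefficient dominates the entire approximation error. We remove this proviso by letting the data choose the radius of the ball. For every $f$, with probability at least $1-1/n$, a polynomial time correction of the Lasso returns exactly the index set of a sparsest approximation. The squared radius is at most a constant multiple of $\min_k\{e_k+k^3\log(Mn)/n\}$. Here $e_k$ is the squared error of best $k$-term approximation, $M$ is the size of the dictionary, and $k$ ranges over the sizes for which the coherence is at most $1/(45k)$. When $M$ is polynomial in $n$, no method can improve the term $k^3\log(Mn)/n$. In particular, if $e_k\le k^{-2s}$, the minimax squared radius for exact selection is $(\log n/n)^{2s/(2s+3)}$.

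## Contents

1. Introduction
   - 1.1. Beyond large coefficients
2. Consistent selection via corrected $\ell_1$ penalized least squares
   - 2.1. Main result: exact selection for every regression function
   - 2.2. Proofs of Theorems 2.1 and 2.2
   - 2.3. Proof of Theorem 2.3

Appendix

References

## 1. Introduction

This paper shows that exact subset selection in approximating regression models needs no condition on the size of the coefficients, and it determines the accuracy that such a selection can reach. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, with $n\ge3$. The regression function is $f(x)=E(Y\mid X=x)$, and a dictionary $\{f_1,\dots,f_M\}$ is given. As in Bunea [1], the goal is to name the dictionary elements that form the sparsest approximation of $f$ at some accuracy.

Three examples indicate why conditions on the coefficients are restrictive.

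1. In a linear model, some effects may be of order $n^{-1/2}$. The full support cannot then be recovered, but one may still ask for the best submodel of a smaller size.
2. In an orthonormal basis, the ordered coefficients of $f$ may decay like $j^{-s-1/2}$. The squared error of the best $k$ terms is then about $k$ times the square of the last retained coefficient, and the ratio of consecutive coefficients tends to one.
3. In a redundant dictionary, best approximations of different sizes need not be nested. Correlations between elements can also matter much more than the differences between their coefficients.

The earlier work can be sorted by its target and by the strength of its conclusion.

Most results on exact selection take as target the support of a linear model. For the Lasso, see [17], [15] and [9]. The conditions on the design are relaxed in [6] and [8], and optimal conditions for Gaussian designs are found in [10]. All of these require a lower bound on the non-zero coefficients. The sequential method of [12] does not need to know this bound, but its sample size depends on it.

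For approximating models, Tropp [13] gives deterministic conditions, in terms of the coefficients and the residual correlations, under which $\ell_1$ penalization finds a given approximating set. Bunea [1] treats random design. Both require the retained coefficients to be separated from what is left out. Without separation, Zhang and Huang [16] and van de Geer, Bühlmann and Zhou [14] bound the size, the bias and the false positives of the selected model, but do not identify a best approximating set.

We know of no earlier result that gives exact selection uniformly in $f$, together with a bound on the approximation error of the selected set.

### 1.1. Beyond large coefficients

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of the law of $X$. Let $\Pi_I$ be the projection on the span of $\{f_j:j\in I\}$, and put

$$e_k=\min_{|I|\le k}\|f-\Pi_If\|^2,\qquad k=0,1,2,\dots$$

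We call $I$ a **target** if

$$\|f-\Pi_If\|<\|f-\Pi_Jf\|\quad\text{for all }J\ne I\text{ with }|J|\le|I|. \tag{1.1}$$

A target of size $k\ge1$ is the unique set $I^*$ defined in [1] for any ball around $f$ with squared radius in $[e_k,e_{k-1})$. It has the smallest size that reaches the ball, and it is the best set of that size. The empty set is always a target, so a guarantee of exactness is useful only together with a bound on the radius.

In [1] the squared radius is $C_fr^2$, where $r\gtrsim\sqrt{\log(Mn)/n}$ is the tuning parameter of the Lasso. Write $k^*=|I^*|$, and let $\lambda_j^*$ be the coefficients of $\Pi_{I^*}f$. Theorem 2.1 of [1] asserts that the Lasso selects $I^*$ with probability tending to one. (The limit $0$ printed there is a misprint.) Apart from boundedness and moment assumptions, it requires correlations at most $1/(45k^*)$ with the elements of $I^*$, the relation $k^*r\to0$, and

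**Condition (C).** $\min_{j\in I^*}|\lambda_j^*|>Br$.

Its proof takes $B$ large and $C_f<1/64$. Each retained coefficient thus exceeds the norm of everything omitted. In the second example above, this fails whenever $k^*\to\infty$.

At a prescribed radius some separation is unavoidable, since two coefficients that differ by $o(n^{-1/2})$ cannot be ordered. We show that a much finer separation is sufficient, that it holds automatically at suitable radii, and that it can be verified from the data.

## 2. Consistent selection via corrected $\ell_1$ penalized least squares

Put $\phi_j=f_j/\|f_j\|$, $\Sigma_{ij}=\langle\phi_i,\phi_j\rangle$ and $c_j=\langle f,\phi_j\rangle$. Let $H$ be $\Sigma$ with its diagonal set to zero. When $\Sigma_{II}$ is invertible, write $\Pi_If=\sum_j\theta_j^I\phi_j$ with $\theta^I$ supported on $I$. Define the vector of **scores**

$$u^I=c-H\theta^I,\qquad\text{that is,}\qquad
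u_j^I=\begin{cases}\theta_j^I,&j\in I,\\ \langle f-\Pi_If,\phi_j\rangle,&j\notin I.\end{cases} \tag{2.2}$$

Hats denote sample versions. They are computed with the empirical inner product $\langle\cdot,\cdot\rangle_n$, with $Y$ in place of $f$, and with $\hat\phi_j=f_j/\|f_j\|_n$.

Let $\hat L_r$ be the support of a minimizer of

$$\Big\|Y-\sum_j\theta_j\hat\phi_j\Big\|_n^2+2r|\theta|_1. \tag{2.3}$$

This is the selector of [1]. We correct it by repeated refitting:

$$J_0=\hat L_{2r},\qquad J_{t+1}=\{j:|\hat u_j^{J_t}|>r\},\qquad \hat I_r=J_{\lceil4\log n\rceil}. \tag{2.4}$$

If a required normalization or inverse does not exist, the output is the empty set. The update in (2.4) is the active set step of Jiao, Jin and Lu [7], a fixed-threshold relative of Foucart's hard thresholding pursuit [3].

The following notion replaces Condition (C). Given $v\in\mathbb R^M$ and a set $I$ of size $k$, let $a_1\le a_2\le\cdots$ list the numbers $|v_j|$, $j\in I$, followed by infinities. Let $z_1\ge z_2\ge\cdots$ list the numbers $|v_j|$, $j\notin I$, followed by zeros.

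**Definition.** Let $r,\mu>0$ and $\xi\ge0$. The vector $v$ is **$(r,\mu,\xi)$-spaced** about $I$ if $(k\vee1)\mu\le1/40$ and

$$a_d\ge r+\xi+8\mu rd,\qquad z_d\le r-\xi-8\mu rd,\qquad 1\le d\le k\vee1. \tag{2.5}$$

For $u^I$ and $\hat u^I$, spacing is always understood about $I$. It is preserved when $\mu$ or $\xi$ decreases. If $v$ is changed by at most $\xi'\le\xi$ in each coordinate, it remains $(r,\mu,\xi-\xi')$-spaced.

We now let the data choose $r$. Put

$$\varepsilon=\sqrt{\log(Mn)/n},\qquad \eta=A\varepsilon,$$

where $A$ is the constant of Lemma A.1. Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

1. On the first part, compute $\hat\mu=\max_{i,j}|\hat H_{ij}|+2\eta$ and the sets $\hat I_r$ for $r=\eta,2\eta,\dots,n\eta$.
2. Accept $I=\hat I_r$ if $\hat u^I$, computed on the second part, exists and is $(r,\hat\mu,\eta)$-spaced.
3. Let $\hat I$ be a largest accepted set, or the empty set if none is accepted.

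The procedure uses $n$ Lasso fits and $O(n\log n)$ least squares fits.

### 2.1. Main result: exact selection for every regression function

We use the following assumptions.

**Assumption (A1).** $E\exp(|Y|)\le b$.

**Assumption (A2).** $\|f_j\|>0$ and $\|f_j\|_\infty\le L\|f_j\|$ for all $j$.

**Assumption (A3).** $|\Sigma_{ij}|\le\rho$ for all $i\ne j$.

**Remark 2.1.** Assumptions (A1) and (A2) follow from those of [1], and (A1) gives $\|f\|^2\le2b$. The procedure depends on $b$ and $L$ through $A$, but does not use $\rho$. Assumption (A3) involves all pairs because, for arbitrary $f$, any element may belong to a target. Theorem 2.2(a) retains the local form used in [1].

**Theorem 2.1.** *Assume (A1)–(A3). There is a constant $K=K(b,L)$ such that, with probability at least $1-1/n$, the set $\hat I$ is a target and*

$$\|f-\Pi_{\hat I}f\|^2\le K\min_{k:\ k\rho\le1/45}\Big\{e_k+\frac{k^3\log(Mn)}n\Big\}. \tag{2.6}$$

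*On the same event, for all $0<\delta\le1$ and all $k$ with $k\rho\le10^{-6}\delta$,*

$$\|f-\Pi_{\hat I}f\|^2\le(1+\delta)e_k+\frac K{\delta^2}\,\frac{k^3\log(Mn)}n. \tag{2.7}$$

The numerical constants have not been optimized.

The second theorem concerns a fixed tuning parameter. Let $N(r)$ be the smallest minimizer of $m\mapsto e_m+r^2m$, and let $I_r$ be a best approximating set of size $N(r)$. For an orthonormal dictionary, $N(r)$ counts the coefficients that exceed $r$ in absolute value.

**Theorem 2.2.** *Assume (A1) and (A2).*

*(a) Let $|I|=k$. Suppose that $u^I$ is $(r,\rho+\eta,3\eta)$-spaced, and that $\max_{j\ne i}|\Sigma_{ij}|\le\rho$ whenever $i\in I$ or $|u_i^I|>r/2$. Then*

$$P(\hat I_r=I)\ge1-n^{-3}.$$

*If also $\min(a_1-r,\,r-z_1)\ge3\eta+2k\rho r$, then $P(\hat L_r=I)\ge1-n^{-3}$.*

*(b) Assume (A3). Let $r_0\ge128\eta$ and $(N(r_0)\vee1)(\rho+3\eta)\le1/40$, and put*

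$$q=408\,\{N(r_0/8)-N(4r_0)\}\,(\rho+3\eta+\eta/r_0).$$

*For every $r\in[r_0,2r_0]$ outside a non-random set of measure at most $qr_0$, the set $I_r$ is a target and $P(\hat I_r=I_r)\ge1-n^{-3}$. If $\rho=0$, the same holds for the plain Lasso $\hat L_r$.*

**Remark 2.2.** Part (a) contains the theorem of [1]. In that setting $\rho=1/(45k^*)$, $k^*\eta\to0$ and $z_1\le\|f-\Pi_{I^*}f\|\le r/8$. The coherence hypothesis therefore involves only $i\in I^*$. Moreover $a_1\ge c_0Br$, where $c_0$ is a lower bound for the norms $\|f_j\|$. For large $n$, both conclusions apply once $c_0B\ge5/4$ and $r\ge60\eta$.

**Remark 2.3.** Take $r_0=(\log(Mn)/n)^{1/4}$, the nonparametric choice in [1], and let $k=N(r_0/8)\vee1$. Then $q\to0$ if $kr_0\to0$ and $k\rho\to0$. Condition (C) can then be deleted for all but a vanishing fraction of the tuning parameters, whatever $f$ is.

The third theorem shows that (2.6) is optimal. Let $\mathcal P_k$ consist of the models $Y=f(X)+W$ that satisfy (A1) with $b=10$, where $W$ is standard normal and independent of $X$, and $f$ is a combination of at most $k$ dictionary elements. A selector $\tilde I$ may be randomized, and may know $k$ and the law of $X$. Put

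$$\alpha=\sup_{\mathcal P_k}P(\tilde I\text{ is not a target}).$$

**Theorem 2.3.** *In (a) and (b), take any orthonormal dictionary satisfying (A2), and let $2\le k\le M$ and $k^3\log n\le n$. The following statements hold for every selector $\tilde I$.*

*(a) If $\alpha\le1/n$, then in some model of $\mathcal P_k$, with probability at least $1-2n^{-1/12}$,*

$$\|f-\Pi_{\tilde I}f\|^2\ge\frac{k^3\log n}{512L^2n}.$$

*(b) In some model of $\mathcal P_k$, with probability at least $1-8\alpha-n^{-1/3}$,*

$$\|f-\Pi_{\tilde I}f\|^2\ge\frac{k^3}{512L^2n\log n}.$$

*(c) For even $k\ge16\log n$ there is a dictionary, not depending on $\tilde I$, with $L=1$ and $\rho=8(\log n)/k$, for which some model of $\mathcal P_k$ has $\|f-\Pi_{\tilde I}f\|^2\ge1/16$ with probability at least $1-2\alpha-n^{-1/2}$.*

**Remark 2.4.** Part (a) matches (2.6) up to a constant when $M\le n^\gamma$ for a fixed $\gamma$. By (b), asking only for $\alpha\to0$ can save at most logarithmic factors. By (c), the range of $k$ in (2.6) cannot be enlarged by more than a logarithmic factor.

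**Corollary 2.4.** *Fix $s,\gamma>0$ and $b\ge10$. Let $k_n=\lfloor(n/\log n)^{1/(2s+3)}\rfloor$ and $2\le k_n\le M\le n^\gamma$. Consider the models satisfying (A1)–(A3), $k_n\rho\le1/45$, and $e_m\le m^{-2s}$ for $1\le m\le M$. With probability at least $1-1/n$, the set $\hat I$ is a target with squared error*

$$O\big((\log n/n)^{2s/(2s+3)}\big).$$

*For an orthonormal dictionary, no selector that returns a target with probability at least $1-1/n$ throughout this class attains a smaller order uniformly.*

**Remark 2.5.** Sparsity oracle inequalities such as those of [2] have the variance term $k\log n/n$, which leads to the exponent $2s/(2s+1)$. Requiring exact selection changes this exponent to $2s/(2s+3)$.

### 2.2. Proofs of Theorems 2.1 and 2.2

Among $k$ coefficients of order $r$ there is always a gap of order $r/k$. The gap exceeds the noise when $r\gtrsim k\varepsilon$, and the resulting loss $kr^2$ explains the term $k^3\varepsilon^2$. Related uses of gaps and of generic thresholds occur in ranking [4], replicable algorithms [5] and private selection [18].

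A single gap is not enough here. Correlations can move each score by $k\rho r$, which may be a fixed fraction of $r$. We therefore work with the full profile (2.5). The next two propositions show that it implies (1.1), and that it holds at most levels.

**Proposition 2.5.** *Assume (A3). If $u^I$ is $(r,\mu,0)$-spaced for some $\mu\ge\rho$, then $I$ is a target.*

*Proof.* Let $k=|I|$, $J\ne I$ and $|J|\le k$. Then $d=|I\setminus J|\ge1$ and $|J\setminus I|\le d$. Take $\theta$ supported on $J$, and put $\Delta=\theta-\theta^I$. We have

$$\Big\|f-\sum_j\theta_j\phi_j\Big\|^2-\|f-\Pi_If\|^2
=\Delta'\Sigma\Delta-2\sum_{j\in J\setminus I}u_j^I\Delta_j. \tag{2.8}$$

By the Cauchy–Schwarz inequality, $|\Delta|_1^2\le2k|\Delta_{I\cap J}|_2^2+4d|\Delta_{I\triangle J}|_2^2$. With $\tau=1-4\mu d>0$, it follows that

$$\Delta'\Sigma\Delta\ge|\Delta|_2^2-\mu|\Delta|_1^2\ge\tau|\Delta_{I\triangle J}|_2^2.$$

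On $I\setminus J$ we have $\Delta_j=-u_j^I$. Minimizing over the coordinates in $J\setminus I$ shows that (2.8) is at least

$$\tau\sum_{i\le d}a_i^2-\tau^{-1}\sum_{i\le d}z_i^2.$$

By (2.5), $a_i^2\ge r^2(1+16\mu i)$ and $z_i^2\le rz_i\le r^2(1-8\mu i)$. Hence the first sum is at least $dr^2(1+8\mu d)$ and the second is at most $dr^2\tau$. So (2.8) is at least $4\mu d^2r^2(1-8\mu d)$, which is positive. □

**Proposition 2.6.** *Under the hypotheses of Theorem 2.2(b), $u^{I_r}$ is $(r,\rho+3\eta,4\eta)$-spaced for all $r\in[r_0,2r_0]$ outside a set of measure at most $qr_0$.*

*Proof.* Let $\bar e$ be the greatest convex minorant of $(e_m)_{m\ge0}$, and put $t_i=(\bar e_{i-1}-\bar e_i)^{1/2}$. Then $t_1\ge t_2\ge\cdots$ and $N(r)=\#\{i:t_i>r\}$. The point $N=N(r)$ is a vertex of the minorant, so $e_N=\bar e_N$. Consequently

$$e_N-e_{N+d}\le\sum_{i=1}^dt_{N+i}^2,\qquad
e_{N-d}-e_N\ge\sum_{i=1}^dt_{N+1-i}^2, \tag{2.9}$$

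the second inequality being for $d\le N$.

*Step 1: spacing of the numbers $t_i$.* Put $\mu=\rho+3\eta$ and $\kappa=68\mu r_0+16\eta$. Let $\nu$ count, with multiplicity, the $t_i$ in $(r_0/8,4r_0]$. Its total mass is $D=N(r_0/8)-N(4r_0)$.

The Hardy–Littlewood inequality [11, Theorem 7.4] states that the set of $r$ with $\sup_{h>0}\nu((r-h,r+h))/(2h)>x$ has measure at most $3D/x$. Thus, outside a set of measure at most $6\kappa D\le qr_0$,

$$\nu((r-h,r+h))\le h/\kappa\quad\text{for all }h>0.$$

Fix such an $r\in[r_0,2r_0]$. Then

$$t_{N+i}\le\max(r-\kappa i,\ r/8),\qquad t_{N+1-i}\ge\min(r+\kappa i,\ 2r).$$

Indeed, if either inequality failed, some $h<\kappa i$ would have $\nu((r-h,r+h))\ge i$. With $p_i=\min(\kappa i/r,\ 63/64)$ we obtain

$$t_{N+i}^2\le r^2(1-p_i),\qquad t_{N+1-i}^2\ge r^2(1+2p_i),\qquad \sum_{i\le d}p_i\ge dp_d/2. \tag{2.10}$$

The last inequality holds because $p_i\ge(i/d)p_d$ for $i\le d$.

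*Step 2: transfer to the scores.* Let $I=I_r$ and $d\le N\vee1$, so that $\mu d\le1/40$. Suppose that $z_d>0$, and let $\psi$ be the sum of $\operatorname{sign}(u_j^I)\phi_j$ over the $d$ largest scores outside $I$. Then $\langle f-\Pi_If,\psi\rangle\ge dz_d$ and $\|\psi\|^2\le d(1+\rho d)$. Adding the best multiple of $\psi$ to $\Pi_If$ gives

$$e_N-e_{N+d}\ge dz_d^2/(1+\rho d).$$

This is also true if $z_d=0$. For $d\le N$, deleting the $d$ smallest coefficients of $\Pi_If$ gives

$$e_{N-d}-e_N\le(1+\rho d)\,d\,a_d^2.$$

Combining these bounds with (2.9) and (2.10),

$$\frac{z_d}r\le\sqrt{(1+\rho d)(1-p_d/2)}\le1-\frac{p_d}4+\frac{\rho d}2,$$

$$\frac{a_d}r\ge\sqrt{\frac{1+p_d}{1+\rho d}}\ge\Big(1+\frac{p_d}3\Big)\Big(1-\frac{\rho d}2\Big)\ge1+\frac{p_d}4-\frac{\rho d}2.$$

It remains to check that $p_d\ge16\eta/r+34\mu d$. The right side is at most $\kappa d/r$, because $r\le2r_0$. It is also at most $1/8+34/40<63/64$. □

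*Proof of Theorem 2.2.* (a) Put $\mu=\rho+\eta$ and $V=I\cup\{i:|u_i^I|>r/2\}$. Let $\sigma=\operatorname{sign}(\theta^I)$, which vanishes outside $I$. Since $|r\sigma|_2\le|\theta^I|_2\le2\|f\|$, Lemma A.1 applies with $\vartheta=r\sigma$. We work on its event. There $|\hat H_{ij}|\le\mu$ for $i\in V$, and $\hat u^I$ is $(r,\mu,2\eta)$-spaced. Note also that the spacing of $u^I$ forces $\eta\le r/3$.

*The starting set.* We use the restricted-minimizer argument of [13], [15] and [1]. Let $\tilde\theta$ minimize (2.3), at level $2r$, over vectors supported on $I$. The optimality conditions give $|\hat\Sigma_{II}(\hat\theta^I-\tilde\theta)_I|_\infty\le2r$. Hence

$$|\hat\theta^I-\tilde\theta|_\infty\le\frac{2r}{1-k\mu}\le\frac{5r}2.$$

For $j\notin I$, the inner product of the residual with $\hat\phi_j$ is $\hat u_j^I+(\hat H(\hat\theta^I-\tilde\theta))_j$. Its absolute value is at most $r+5k\mu r/2<2r$. So $\tilde\theta$ solves the unrestricted problem. All solutions have the same residual, and therefore vanish outside $I$. Since $\hat\Sigma_{II}$ is invertible, they all equal $\tilde\theta$.

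Thus $J_0\subseteq I$, and $J=J_0$ satisfies

$$J\subseteq V,\qquad |J\triangle I|\le k,\qquad |\hat u_j^I|\le5r/2\ \text{ for }j\in J\triangle I. \tag{2.11}$$

*One refitting step.* Let $J$ satisfy (2.11). Then $|J|\le2k$, so $\hat\Sigma_{JJ}$ is invertible. Put $d=|J\triangle I|$, $\Delta=\hat\theta^J-\hat\theta^I$ and $h=|\hat u^J-\hat u^I|_\infty$.

By (2.2), $h=|\hat H\Delta|_\infty\le\mu|\Delta|_1$. Moreover $|\Delta_j|$ is at most $h$ on $I\cap J$, at most $5r/2$ on $I\setminus J$, and at most $5r/2+h$ on $J\setminus I$. Therefore $h\le\mu(2kh+5rd/2)$, which gives

$$h\le3\mu rd\le3r/40.$$

The next set $J'$ can differ from $I$ only at indices with $\big||\hat u_j^I|-r\big|\le h$. At most $3d/8$ such indices lie on either side of $r$. Otherwise (2.5), applied with $l=\lfloor3d/8\rfloor+1\le k\vee1$, would give $h\ge8\mu rl>3\mu rd$. Hence

$$|J'\triangle I|\le3d/4.$$

Each $j\in J'\triangle I$ has $|\hat u_j^I|\le r+h\le5r/2$ and $|u_j^I|\ge r-h-\eta>r/2$. So $J'$ satisfies (2.11) as well. Since $k\le1/(40\eta)<n$ and $(3/4)^{4\log n}\le1/n$, we conclude that $\hat I_r=I$.

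*The plain Lasso.* Let $v$ be supported on $I$ with $\hat\Sigma_{II}v_I=r\sigma_I$, and now put $h=|\hat Hv|_\infty$. On $I$ we have $v=r\sigma-\hat Hv$. Thus

$$h\le|\hat H(r\sigma)|_\infty+k\mu h\le k\rho r+\eta+h/40,$$

and $h<2k\rho r+2\eta$. Let $a_1,z_1$ refer to $u^I$, and put $\theta=\hat\theta^I-v$. Under the additional hypothesis, $\sigma_j\theta_j\ge a_1-\eta-r-h>0$ for $j\in I$. The inner product of the residual of $\theta$ with $\hat\phi_j$ equals $r\sigma_j$ for $j\in I$. For $j\notin I$ its absolute value is at most $z_1+\eta+h<r$. As before, $\theta$ is the unique minimizer of (2.3), and $\hat L_r=I$.

(b) Combine Propositions 2.6 and 2.5 with part (a). If $\rho=0$, the additional hypothesis in (a) follows from the spacing. □

By Lemma A.1, this proof also applies to either part of the split sample.

*Proof of Theorem 2.1.* If $\eta>1/40$, nothing is accepted, $\hat I=\emptyset$ is a target, and only Step 3 is needed. In Steps 1 and 2 we assume $\eta\le1/40$.

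*Step 1: accepted sets are targets.* By Lemma A.1 with $I=\emptyset$, except with probability $n^{-3}$,

$$\rho+\eta\le\hat\mu\le\rho+3\eta.$$

Condition on the first part of the sample. Apply the lemma on the second part to each of the at most $n$ candidates $I$ with $|I|(\rho+\eta)\le1/40$. Except with probability $n^{-2}$, all of them satisfy $|\hat u^I-u^I|_\infty\le\eta$.

Every accepted set is among these candidates. Its population scores are therefore $(r,\hat\mu,0)$-spaced, and it is a target by Proposition 2.5.

*Step 2: a largest spaced set is accepted.* Let $I^\circ$ be a largest non-empty set whose population scores are $(r,\rho+3\eta,4\eta)$-spaced for some $r$, if such a set exists. It is non-random, and

$$4\eta\le r\le|\theta^{I^\circ}|_2\le2\sqrt{2b}\le n\eta.$$

At the grid point $r'\in(r-\eta,r]$ its scores are $(r',\rho+3\eta,3\eta)$-spaced. By Theorem 2.2(a), $\hat I_{r'}=I^\circ$ except with probability $n^{-3}$. On the events of Step 1 this candidate is accepted, so $|\hat I|\ge|I^\circ|$.

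The total probability excluded is at most $(n+2)n^{-3}\le1/n$. On the remaining event $\hat I$ is a target, and hence

$$\|f-\Pi_{\hat I}f\|^2=e_{|\hat I|}\le e_{N(r)} \tag{2.12}$$

for every $r$ at which $u^{I_r}$ is $(r,\rho+3\eta,4\eta)$-spaced. This is trivial when $N(r)=0$.

*Step 3: choice of the level.* The case $k=0$ of the theorem is trivial. Let $k\ge1$, and let $\bar k>k$ be a real number with $\bar k\rho\le1/41$. Put

$$K_0=2000(1+3\sqrt{2b}),\qquad r_1=\max\Big\{\sqrt{e_k/(\bar k-k)},\ K_0\bar k\eta\Big\},$$

$$Q=1+\lfloor408(\bar k\rho+1/2000)\rfloor\le11.$$

We claim that

$$\|f-\Pi_{\hat I}f\|^2\le e_k+256\cdot32^{2Q-2}\,kr_1^2. \tag{2.13}$$

If $r_1^2\ge2b$, the claim follows from $\|f\|^2\le2b$. This covers the case $\eta>1/40$.

Otherwise $\bar k(3\eta+\eta/r_1)\le1/2000$, and so $\bar k(\rho+3\eta)\le1/40$. From $r_1^2N(r_1)\le e_k+r_1^2k$ we get $N(r_1)\le\bar k$.

For $r_0=8\cdot32^lr_1$ with $0\le l<Q$, the intervals $(r_0/8,4r_0]$ are disjoint and lie above $r_1$. One of them therefore has $N(r_0/8)-N(4r_0)\le\bar k/Q$. For this $r_0$, Proposition 2.6 applies with $q<1$. It yields a level $r\le16\cdot32^{Q-1}r_1$ at which (2.12) holds. Since $e_{N(r)}\le e_k+r^2k$, the claim follows.

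Taking $\bar k=45k/41$ in (2.13) gives (2.6). For (2.7), take $\bar k=k+256k/\delta$. Then $\bar k\rho\le1/2000$, so $Q=1$, and

$$256kr_1^2\le\delta e_k+256\,(257K_0)^2k^3\eta^2/\delta^2.\qquad□$$

### 2.3. Proof of Theorem 2.3

*The construction for (a) and (b).* Put $\lambda=(8L)^{-1}\sqrt{\log n/n}$ in (a), and $\lambda=(8L)^{-1}(n\log n)^{-1/2}$ in (b). For $\omega\in\{0,1\}^k$ and fixed signs $\sigma_j$, let

$$g_\omega=\lambda\sum_{j=1}^k\sigma_j\big(j-1+\tfrac32\omega_j\big)\phi_j.$$

Let $P_\omega$ be the law of the sample when $f=g_\omega$. We have

$$\lambda^2k^3/8\le\|g_\omega\|^2\le2\lambda^2k^3. \tag{2.14}$$

Since $L^2\lambda^2k^3\le1/64$, averaging over random signs shows that some choice of $\sigma$ has $E\exp|g_0(X)|\le2e^{1/128}$. Also $\|g_\omega-g_0\|_\infty\le3/16$ and $E\exp|W|\le2e^{1/2}$. All these models thus satisfy (A1) with $b=10$.

The coefficients of $g_\omega$ on $\{1,\dots,k\}$ have distinct absolute values. A non-empty set is a target exactly when it consists of the largest of them and contains no zero coefficient. In particular, there are at most $k$ non-empty targets.

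Any non-empty $I$ can be prevented from being a target by prescribing two coordinates of $\omega$:

- If $I\not\subseteq\{1,\dots,k\}$ or $I=\{1,\dots,k\}$, prescribe $(\omega_1,\omega_2)=(0,0)$. Then $I$ contains a zero coefficient.
- If $I=\{m+1,\dots,k\}$ with $1\le m<k$, prescribe $(\omega_m,\omega_{m+1})=(1,0)$. Then coefficient $m$ exceeds coefficient $m+1$ in absolute value.
- If $I$ is any other set, of size $k-m$, prescribe $(\omega_m,\omega_{m+1})=(0,0)$. Then the target of that size is $\{m+1,\dots,k\}$.

Let $T_I\omega$ be the result of overwriting $\omega$ in this way. The map $T_I$ is four-to-one, and $\|g_\omega-g_{T_I\omega}\|_\infty\le3L\lambda$. By (2.14), it suffices to show that $\tilde I=\emptyset$ with the stated probability.

*Proof of (a).* Fix $\omega$ and a non-empty $I$, and put $\omega'=T_I\omega$. For Gaussian errors,

$$E_{\omega'}\Big(\frac{dP_\omega}{dP_{\omega'}}\Big)^2=\big[E\exp\{(g_\omega-g_{\omega'})^2(X)\}\big]^n\le e^{9L^2n\lambda^2}\le n^{1/6}.$$

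Since $P_{\omega'}(\tilde I=I)\le1/n$, the Cauchy–Schwarz inequality gives $P_\omega(\tilde I=I)\le n^{-5/12}$. Summing over the non-empty targets of $g_\omega$,

$$P_\omega(\tilde I\ne\emptyset)\le n^{-1}+kn^{-5/12}\le2n^{-1/12}.$$

*Proof of (b).* Let $p_\omega$ be the density of $P_\omega$. Let $G_\omega$ be the event that $p_{\omega'}\ge p_\omega/2$ for all $\omega'$ that differ from $\omega$ in at most two coordinates.

Under $P_\omega$ and given the design, $\log(p_{\omega'}/p_\omega)$ is normal with mean $-v/2$ and variance $v\le9/(64\log n)$. The probability that it falls below $-\log2$ is at most $\exp\{-(\log2-v/2)^2/(2v)\}\le1/n$. Hence $P_\omega(G_\omega^c)\le k^2/n\le n^{-1/3}$.

At every sample point, and for every non-empty $I$,

$$\sum_\omega p_\omega1_{G_\omega}\le2\sum_\omega p_{T_I\omega}\le8\sum_\omega p_\omega1\{I\text{ is not a target of }g_\omega\}.$$

Take $I=\tilde I$, integrate over $\{\tilde I\ne\emptyset\}$ and over any randomization, and divide by $2^k$. The average of $P_\omega(\tilde I\ne\emptyset)$ is then at most $8\alpha+n^{-1/3}$, so this bound holds for some $\omega$.

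*Proof of (c).* Let $p=k/2$, and note that $\rho\le1/2$. Take as dictionary $p$ independent pairs $(\psi_i,\psi_i')$ of centered random signs, with correlation $\rho$ within each pair. Put

$$f=\sum_{i=1}^p\beta_i(\psi_i+\psi_i'),\qquad \beta_i=\tfrac14\sqrt\rho\,(1-\rho/2)^{i-1}.$$

Then $1/32\le\sum_i\beta_i^2\le1/14$ and $\beta_p\le1/n$. So $\|f\|^2\ge1/16$, and Hoeffding's lemma gives $E\exp|Y|\le4e^{1/2+1/7}<10$.

By symmetry, a target cannot contain exactly one member of a pair. Suppose that it contains pair $i$ and omits a neighboring pair $j$. Exchanging one member of pair $i$ for one of pair $j$ changes the squared error by

$$\beta_i^2(1-\rho^2)-\beta_j^2(1+\rho)^2<0,$$

because $(1-\rho/2)(1+\rho)\ge1$. The only non-empty target is therefore the whole dictionary.

Now replace $\beta_p$ by zero. The model stays in $\mathcal P_k$, and the whole dictionary is no longer a target. By Pinsker's inequality, the law of the sample moves by at most $n^{-1/2}$ in total variation. In the original model, therefore, $P(\tilde I\ne\emptyset)\le2\alpha+n^{-1/2}$. □

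*Proof of Corollary 2.4.* For the upper bound take $k=k_n$ in (2.6). For the lower bound, the proof of Theorem 2.3(a) uses only the functions $g_\omega$. With $k=k_n$, (2.14) gives $\|g_\omega\|^2\le k^{-2s}$, and $e_m=0$ for $m\ge k$. These functions therefore belong to the class. □

## Appendix

We use Bernstein's inequality in the following form. Let $\zeta_1,\dots,\zeta_m$ be independent copies of $\zeta$, with $E|\zeta|^p\le p!\,w^2R^{p-2}/2$ for all integers $p\ge2$. Then, for $t>0$,

$$P\Big(\Big|\frac1m\sum_i\zeta_i-E\zeta\Big|\ge t\Big)\le2\exp\Big\{-\frac{mt^2}{2(w^2+Rt)}\Big\}.$$

**Lemma A.1.** *Under (A1) and (A2) there is $A=A(b,L)\ge2\sqrt{2b}$ with the following property. Suppose that $\eta=A\varepsilon\le1/40$, and that hats refer to a sample of size $m\in[n/3,n]$. Let $I$ be a non-random set of size $k$ with $k(\rho+\eta)\le1/40$ and $|H_{ij}|\le\rho$ for all $i\in I$ and all $j$. Let $\vartheta$ be a non-random vector supported on $I$, with $|\vartheta|_2\le2\sqrt{2b}$. Then, with probability at least $1-n^{-3}$,*

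$$\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\eta,\qquad|(\hat H-H)\vartheta|_\infty\le\eta,\qquad|\hat u^I-u^I|_\infty\le\eta.$$

*Proof.* Below, $K$ denotes constants that depend only on $b$ and $L$. We have $|\theta^I|_2^2\le\|f\|^2/(1-k\rho)$, so $\theta^I$ obeys the same norm bound as $\vartheta$. Let $v$ be either of these two vectors.

We apply Bernstein's inequality to three families of variables.

- The products $\phi_i\phi_j$ are bounded by $L^2$.
- The products $Y\phi_j$ satisfy $E|Y\phi_j|^p\le p!\,bL^p$.
- The variable $\phi_j\sum_{i\ne j}v_i\phi_i$ has second moment at most $L^2(1+k\rho)|v|_2^2\le K$. It is bounded by $L^2|v|_1\le K\sqrt k$.

Since $\varepsilon\le1$ and $\sqrt k\,\varepsilon\le1$, a union bound shows that, with probability at least $1-n^{-3}$, all these sample means are within $K\varepsilon$ of their expectations.

It remains to account for the normalization. Put $w_j=\|\phi_j\|_m$. Then $|w_j^2-1|\le K\varepsilon\le K/(40A)$, which is at most $1/2$ for large $A$. As $|c_j|\le\sqrt{2b}$, this gives $|\hat c-c|_\infty\le K\varepsilon$. Moreover

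$$|\hat\Sigma_{ij}-\langle\phi_i,\phi_j\rangle_m|=|1-w_iw_j|\,|\hat\Sigma_{ij}|\le K\varepsilon|\hat\Sigma_{ij}|.$$

The first assertion follows for large $A$. In particular, $|\hat H_{ij}|\le\rho+\eta$ for $i\in I$, and $\hat\Sigma_{II}$ is invertible. The same display gives

$$|(\hat H-H)v|_\infty\le K\varepsilon+K\varepsilon(\rho+\eta)|v|_1\le K\varepsilon.$$

Finally, by (2.2),

$$\hat u^I-u^I=(\hat c-c)-(\hat H-H)\theta^I-\hat H(\hat\theta^I-\theta^I).$$

The last term has supremum norm at most $k(\rho+\eta)|\hat u^I-u^I|_\infty\le|\hat u^I-u^I|_\infty/40$. Hence $|\hat u^I-u^I|_\infty\le K\varepsilon$. Taking $A$ larger than these constants completes the proof. □

## References

[1] Bunea, F. (2008). Consistent selection via the Lasso for high dimensional approximating regression models. *IMS Collections* **3** 122–137. arXiv:0805.3224.

[2] Bunea, F., Tsybakov, A. B. and Wegkamp, M. H. (2007). Sparsity oracle inequalities for the Lasso. *Electron. J. Statist.* **1** 169–194.

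[3] Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* **49** 2543–2563.

[4] Hall, P. and Miller, H. (2010). Modeling the variability of rankings. *Ann. Statist.* **38** 2652–2677.

[5] Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *Proc. STOC 2022*.

[6] Javanmard, A. and Montanari, A. (2013). Model selection for high-dimensional regression under the generalized irrepresentability condition. arXiv:1305.0355.

[7] Jiao, Y., Jin, B. and Lu, X. (2015). A primal dual active set with continuation algorithm for the $\ell^0$-regularized optimization problem. *Appl. Comput. Harmon. Anal.* **39** 400–426.

[8] Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45** 2455–2482.

[9] Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Statist.* **2** 90–102.

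[10] Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* **66** 2517–2532.

[11] Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

[12] Saad, E. M., Blanchard, G. and Arlot, S. (2020). Online orthogonal matching pursuit. arXiv:2011.11117.

[13] Tropp, J. A. (2006). Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Trans. Inform. Theory* **52** 1030–1051.

[14] van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models. *Electron. J. Statist.* **5** 688–749. arXiv:1001.5176.

[15] Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55** 2183–2202.

[16] Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36** 1567–1594.

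[17] Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7** 2541–2563.

[18] Zhu, Y. and Wang, Y.-X. (2022). Adaptive private-K-selection with adaptive K and application to multi-label PATE. *Proc. AISTATS 2022*.
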